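# Jointly Attainable Bounds on Probabilities of Causation and Root Cause Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root cause analysis with probabilities of causation ranks causal paths using bounds that are computed separately for each variable. We ask when a single structural causal model attains all of these bounds. For binary Markovian models we give a complete graphical answer: the upper bounds are always jointly attained exactly on trees, and the lower bounds exactly on a larger class that we call gated graphs. We also show that a ranking by separate bounds can contradict every model that fits the data, and that deciding whether a candidate can rank first is ∃ℝ-hard, although it is a linear program on trees.

## 1 Introduction

Probabilities of causation measure how much an observed event owes to one of its antecedents. The best known are the Probability of Necessity (PN), the Probability of Sufficiency (PS) and the Probability of Necessity and Sufficiency (PNS) [10]. A causal graph and an observed distribution rarely determine them. One therefore computes tight bounds over all Structural Causal Models (SCMs) that agree with the data.

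Laurentino et al. [6] turned these bounds into a method for Root Cause Analysis (RCA). They compute an interval for each candidate cause of an incident and reduce it to a number, such as its lower end, upper end or midpoint. These numbers are added along directed paths, and the best path is reported as the *causal narrative* of the incident.

Each bound is attained by some SCM. However, different candidates may need different SCMs, and only one SCM produced the data. When is the whole table of scores the table of a single model?

To our knowledge, this question has not been studied. Work on tight bounds optimizes one query at a time [9,11], and the closest results cover special situations. Dawid et al. [3] give a product formula for chains, from which a positive answer for chains follows. Demuru et al. [4] show that two response probabilities of one outcome mechanism reach their bounds together. Zhou and Sun [12] condition on a complete factual record and show that the local response distributions can then be chosen freely. They optimize each intervention separately, and they note that a monotone model, if one fits the data, gives the lower bounds at the all-ones record.

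We answer the question for lower and upper bounds on every binary Markovian graph, with no monotonicity assumption. The two answers differ. Upper bounds require a tree. Lower bounds tolerate many reconverging paths, and adding an edge can either destroy or restore the property. When our criterion holds, we construct a model that attains all lower bounds on PN, PS and PNS at once. When it fails, two candidates already conflict, by a margin that does not depend on the graph.

Section 2 reviews the background and Section 3 proves the characterizations. Section 4 draws the consequences for RCA, and Section 5 states what remains open.

## 2 Structural Causal Models and Probabilities of Causation

Let $\mathcal G$ be a directed acyclic graph over binary endogenous variables. We write $\mathrm{Pa}(V)$ for the parents of $V$, and $\mathrm{An}(V)$ for the set containing $V$ and its ancestors. One variable $Y$ is the incident. The others are *candidates*, and we assume they are all ancestors of $Y$.

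Exogenous variables are independent. An SCM is *quasi-Markovian* if each endogenous variable has at most one exogenous parent, and *Markovian* if in addition no exogenous variable has two children. Models are Markovian unless we say otherwise. A model is then a family of independent random functions
$$F_V:\{0,1\}^{\mathrm{Pa}(V)}\to\{0,1\},$$
called *mechanisms*. The *table* of $V$ is $p_V(a)=\Pr(F_V(a)=1)$.

An *input distribution* is a distribution over the endogenous variables induced by some model, and the models that induce it are *compatible* with it. Giving a positive input distribution is the same as giving tables with entries in $(0,1)$. We also use tables with entries 0 and 1, and call a model compatible with them if it has those tables. A variable is *fair* if all its table entries are $1/2$. It *copies* a parent if its table makes it equal to that parent.

The three *metrics* for a candidate $X$ are
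$$\mathrm{PN}(X)=\Pr(Y_{X=0}=0\mid X=1,Y=1),\qquad \mathrm{PS}(X)=\Pr(Y_{X=1}=1\mid X=0,Y=0),$$
$$\mathrm{PNS}(X)=\Pr(Y_{X=1}=1,\,Y_{X=0}=0).$$
Their lower and upper bounds are their minima and maxima over compatible models. Following Dawid et al. [3], we work with the event that $Y$ responds to $X$. Put
$$n_X^x=\Pr(X=x,\ Y_{X=0}\ne Y_{X=1}),\qquad \xi_X=n^0_X+n^1_X .$$
Let $[\![\cdot]\!]$ denote an indicator, and put $c_X^x=\mathbb E\big[[\![X=x]\!](Y_{X=1}-Y_{X=0})\big]$. The tables determine $c^x_X$, because each of its two terms evaluates every mechanism at just one argument. We have
$$\mathrm{PN}(X)=\frac{n^1_X+c^1_X}{2\Pr(X=1,Y=1)},\quad \mathrm{PS}(X)=\frac{n^0_X+c^0_X}{2\Pr(X=0,Y=0)},\quad \mathrm{PNS}(X)=\frac{\xi_X+c^0_X+c^1_X}{2}.\tag{1}$$
So each metric is an affine function of $n^1_X$, $n^0_X$ or $\xi_X$, with slope at least $1/2$.

We will often use the following mechanisms. Take $\eta:\{0,1\}^{\mathrm{Pa}(V)}\to\{\pm1\}$ and $U_V$ uniform on $[0,1]$. The mechanism with *orientation* $\eta$ is
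$$F_V(a)=\begin{cases}[\![U_V<p_V(a)]\!]&\text{if }\eta(a)=1,\\ [\![1-U_V<p_V(a)]\!]&\text{if }\eta(a)=-1.\end{cases}$$
Write $r_V(a,a')=\Pr(F_V(a)=F_V(a')=1)$. By the Fréchet bounds, this mechanism gives $r_V(a,a')$ the largest value allowed by the table when $\eta(a)=\eta(a')$, and the smallest otherwise.

## 3 Attaining All Bounds with a Single Model

We start with the simplest conflict between lower bounds.

*Example 1.* Take the path $L\to P\to V\to Y$ together with the edge $L\to Y$. Let $L$ and $V$ be fair, let $P$ copy $L$, and let $Y=L\oplus V$. The data leave $d=\Pr(F_V(0)\neq F_V(1))$ free in $[0,1]$. We have $\mathrm{PN}(P)=d$ and $\mathrm{PN}(L)=1-d$. Both lower bounds are zero, yet the two scores sum to one in every compatible model. □

Here $L$ affects $Y$ both through $V$ and around it. Is that always a problem? The answer depends on where the detour starts.

**Definition 1.** A *leak* of $V$ is a variable in $\mathrm{An}(V)\setminus\{V\}$ that has a child outside $\mathrm{An}(V)$. The graph is *gated* if, for every $V$:

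- **(G1)** every leak of $V$ is a parent of $V$;
- **(G2)** if $V$ has two or more leaks, then $V$ has exactly one child $W$, and $\mathrm{Pa}(W)\subseteq \mathrm{An}(V)$.

**Theorem 1.** *If $\mathcal G$ is gated, then every positive input distribution has a compatible model that attains the lower bounds on PN, PS and PNS of all candidates simultaneously.*

*If $\mathcal G$ is not gated, then there are a positive input distribution and two candidates such that, for each of the three metrics, every compatible model puts one of the two more than $1/100$ above its lower bound.*

*Example 2.* Call $\mathcal G$ a *tree* if every candidate has exactly one child. Trees have no leaks, so they are gated. The diamond $X\to A\to Y$, $X\to B\to Y$ is gated. So is a second-order chain of any length, where $V_i$ has parents $V_{i-1}$ and $V_{i-2}$. The complete acyclic graph is gated on four variables but not on five. The graph of Example 1 violates (G1), but it becomes gated when we add the edge $L\to V$. □

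The next two subsections prove the two parts of Theorem 1.

### 3.1 Building the Model on a Gated Graph

Let $\mathcal G$ be gated, and write $\mathrm{Lk}(V)$ for the set of leaks of $V$. Suppose $V$ has at least two leaks, and let $W$ be its child. By (G2), $\mathrm{An}(W)=\mathrm{An}(V)\cup\{W\}$. It follows that
$$\mathrm{Lk}(W)\subseteq \mathrm{Lk}(V),\qquad \mathrm{Pa}(W)=\mathrm{Lk}(V)\cup\{V\}.$$
For the second identity, note that every parent of $W$ other than $V$ is a leak of $V$. Conversely, a leak of $V$ is either a parent of $W$ or a leak of $W$, and in the latter case (G1) makes it a parent.

Starting from any $V$, follow these unique children until reaching a variable $\hat V$ with at most one leak. Thus $\hat V=V$ if $V$ already has at most one leak. If $\hat V$ has a leak, we call that leak the *gate* $g(V)$. It is a leak of $V$, and hence a parent of $V$.

For values $b$ of $\mathrm{Lk}(V)$, define $\varepsilon_V(b)=1$ if $V=\hat V$, and otherwise
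$$\varepsilon_V(b)=\varepsilon_W(b)\,\operatorname{sgn}\big(p_W(b,1)-p_W(b,0)\big).$$
Here the last argument of $p_W$ is the value of $V$. Throughout, $\operatorname{sgn}0=1$, and a function ignores any coordinates outside its domain.

The *standard mechanism* of $V$ with *sign* $\sigma_V\in\{\pm1\}$ is the mechanism with orientation
$$\eta(a)=\varepsilon_V(a)\,\sigma_V^{\,a_{g(V)}}.$$
If $V$ has no gate, we take $\eta=\varepsilon_V$ and there is no sign. The model we seek will have only standard mechanisms, so it is specified by at most one bit per variable.

Edges leave $\mathrm{An}(V)$ only from $V$ and its leaks. Hence, under any intervention inside $\mathrm{An}(V)$, we have $Y=\Phi_V(b,v)$, where $b$ and $v$ are the values of $\mathrm{Lk}(V)$ and $V$. The random function $\Phi_V$ is built from the mechanisms outside $\mathrm{An}(V)$. Put
$$\Delta_V(b)=\Phi_V(b,1)-\Phi_V(b,0),\qquad K_V(b,b')=\mathbb E[\Delta_V(b)\Delta_V(b')].$$
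Note that $K_V$ is symmetric and $K_V(b,b)\ge0$.

The next lemma resembles a step of dynamic programming for optimal couplings [8]. What is special here is that one step serves all candidates.

**Lemma 1.** *Suppose all proper descendants of $V$ have standard mechanisms. Replace $F_V$ by its standard mechanism, with $\sigma_V=\operatorname{sgn}K_{\hat V}(0,1)$ if $V$ has a gate. Then no $n^x_X$ increases.*

*Proof.* If $X$ is not a proper ancestor of $V$, then $n^x_X$ evaluates $F_V$ at one argument only, so it does not change.

Otherwise, let $a$ and $a'$ be the values of $\mathrm{Pa}(V)$ under $\mathrm{do}(X=0)$ and $\mathrm{do}(X=1)$. By (G1), they contain the values $b$ and $b'$ of the leaks. Condition on the mechanisms in $\mathrm{An}(V)\setminus\{V\}$. This fixes $a$, $a'$ and the factual value of $X$, and leaves $F_V$ and $\Phi_V$ independent. The two values of $Y$ are
$$y=\Phi_V(b,0)+F_V(a)\Delta_V(b),\qquad y'=\Phi_V(b',0)+F_V(a')\Delta_V(b').$$
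Expanding $[\![y\ne y']\!]=y+y'-2yy'$ gives
$$n^x_X=\text{const}-2\,\mathbb E\big[[\![X=x]\!]\;r_V(a,a')\,K_V(b,b')\big],$$
where the constant depends on $F_V$ only through its table. It therefore suffices to show that
$$\eta(a)\eta(a')K_V(b,b')\ge0\quad\text{for all }a,a'.\tag{2}$$
Indeed, $r_V$ is then maximal wherever $K_V>0$ and minimal wherever $K_V<0$.

If $V=\hat V$, then (2) follows from $K_V(b,b)\geq 0$ and the choice of $\sigma_V$. Otherwise, let $W$ be the child of $V$. Then $\Phi_V(b,v)=\Phi_W(b,F_W(b,v))$, so
$$\Delta_V(b)=\big(F_W(b,1)-F_W(b,0)\big)\,\Delta_W(b).$$
The orientation of $F_W$ does not depend on the value of $V$, because $V\notin\mathrm{Lk}(W)$. So the first factor is either zero or $\operatorname{sgn}(p_W(b,1)-p_W(b,0))$. Also, $F_W$ is independent of $\Delta_W$. By induction along the path to $\hat V$, the number $\varepsilon_V(b)\varepsilon_V(b')K_V(b,b')$ is a nonnegative multiple of $K_{\hat V}(b,b')$. Now (2) follows as in the first case. □

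*Proof of Theorem 1, first part.* Apply Lemma 1 to all variables in reverse topological order. This turns any compatible model into one with standard mechanisms, without increasing any $n_X^x$. It remains to find one vector of signs that minimizes all the $n_X^x$.

We use the following observation.

(∗) *If $g(W)$ always has the same value in two worlds, then the joint distribution of those worlds does not depend on $\sigma_W$.*

This holds because the law of $(F_W(a),F_W(a'))$ depends on the orientation only through $\eta(a)\eta(a')$. That product does not involve $\sigma_W$ when $a$ and $a'$ agree on the gate.

Fix a gate $P$ and let $\Gamma=\{V:g(V)=P\}$. Call a sign *later* if its gate is a proper descendant of $P$. We claim that there is a setting of the signs in $\Gamma$, determined by the later signs alone, such that switching to it never increases any $n_X^x$, whatever the current signs are.

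*Case 1: $P$ has no leak.* If $X\notin\mathrm{An}(P)$, then by (∗) the signs in $\Gamma$ do not affect $n_X^x$. If $X\in\mathrm{An}(P)$, then $\Phi_P$ takes only the value of $P$ as its argument, and so
$$n_X^x=\Pr(X=x,\ P_{X=0}\ne P_{X=1})\;\xi_P .$$
The first factor does not involve $\Gamma$, whose members are children of $P$. By (∗), $\xi_P$ depends only on the signs in $\Gamma$ and the later signs. Choose the signs in $\Gamma$ to minimize $\xi_P$.

*Case 2: $P$ has a leak $L$.* Let $D\notin\mathrm{An}(P)$ be a child of $L$. We first show that if $V,W\in\Gamma$ and $W\notin\mathrm{An}(\hat V)$, then $\hat W$ is a proper descendant of $\hat V$.

The variable $L$ is a proper ancestor of both $\hat V$ and $\hat W$, and their only leak is $P$. Hence $D\in\mathrm{An}(\hat V)\cap\mathrm{An}(\hat W)$. Since $W\notin\mathrm{An}(\hat V)$, we also have $\hat W\notin\mathrm{An}(\hat V)$. A directed path from $D$ to $\hat W$ must therefore leave $\mathrm{An}(\hat V)$, either from $P$ or from $\hat V$. It cannot contain $P$, because $D\notin\mathrm{An}(P)$. So it contains $\hat V$, as required.

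Now $K_{\hat V}(0,1)$ is computed from pairs of evaluations of $\Phi_{\hat V}$, in which only $P$ and its descendants can differ. By (∗), it depends only on later signs and on the signs of those $W\in\Gamma$ that lie outside $\mathrm{An}(\hat V)$. We can thus set $\sigma_V=\operatorname{sgn}K_{\hat V}(0,1)$ for each $V\in\Gamma$, in reverse topological order of $\hat V$. The result is determined by the later signs. By Lemma 1, no step increases any $n^x_X$. This proves the claim.

Apply the claim to the gates in reverse topological order. The final vector of signs does not depend on the initial one, and no $n^x_X$ has increased. The final model therefore minimizes every $n_X^x$. By (1), it attains every lower bound. □

### 3.2 Conflicts on All Other Graphs

It is convenient to build counterexamples with deterministic entries and perturb them afterwards. Given tables, say that two candidates are *in conflict* if:

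- for each of them, some compatible model minimizes $n^0$ and $n^1$ together;
- in every compatible model and for each $x$, their two values of $n^x$ exceed the respective minima by at least $1/24$ in total.

**Lemma 2.** *If two candidates are in conflict under some tables, then the conclusion of the second part of Theorem 1 holds for them. The same is true with maxima and upper bounds in place of minima and lower bounds.*

*Proof.* By the first condition, the total excess for $\xi$ is also at least $1/24$. Move all table entries into $(0,1)$, changing them by at most $\delta$ in total. A model for either set of tables can be converted into a model for the other: use fresh independent noise to flip each $F_V(a)$ in the required direction with the required probability. The two models coincide with probability at least $1-\delta$.

Thus $n^x$, $\xi$ and their minima each move by at most $\delta$. Under the new tables, one of the two candidates has excess at least $1/48-2\delta$. By (1), its metric has excess at least $1/96-\delta$, which exceeds $1/100$ for small $\delta$. The argument for maxima is identical. □

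In the constructions below, every variable whose table is not specified is constantly zero. We say that $Y$ copies $M$ if, along some directed path from $M$ to $Y$, each later variable copies its predecessor.

We also need to *merge* two directed paths to $Y$, neither of which contains the start of the other. Let $M$ be their first common variable. Interior variables before $M$ copy their predecessors. The table of $M$ is a specified function of its two predecessors, and $Y$ copies $M$.

*Proof of Theorem 1, second part.* By Lemma 2, it suffices to find a conflict.

**Failure of (G1).** Let $L$ be a leak of $V$ that is not a parent of $V$. Take a shortest directed path from $L$ to $V$. Its penultimate variable $P\ne L$ is the only parent of $V$ on it. Make $L$ and $V$ fair, and copy $L$ along the path up to $P$.

Now take a path from $V$ to $Y$, and a path from $L$ to $Y$ whose first edge leaves $\mathrm{An}(V)$. Both lie outside $\mathrm{An}(V)$ after their starting points. Merge them so that $Y=L\oplus V$.

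Only two arguments of $F_V$ occur under interventions on $L$ or $P$. Let $d$ be the probability that $F_V$ differs on them. As in Example 1, $n_P^x=d/2$ and $n_L^x=(1-d)/2$, with $d$ free in $[0,1]$. So $L$ and $P$ are in conflict.

**Failure of (G2).** We may now assume that (G1) holds everywhere. Let (G2) fail at $V$, and let $P$ and $Q$ be two leaks of $V$. Both are parents of $V$. Make $V$ fair. If $P$ and $Q$ are not adjacent, make both fair. If they are adjacent, make the parent fair, and let the child equal 1 with probability 1 or $1/2$ according as the parent is 0 or 1.

Write $b$ for the value of $(P,Q)$. A *context* is a bit $C$ such that:

- $C=0$ if $b\in\{00,10\}$;
- $C=1$ if $b=01$;
- if $b=11$, then $C$ is uniform conditionally on the mechanisms in $\mathrm{An}(V)$.

We will choose the tables outside $\mathrm{An}(V)$ so that $Y$ copies a variable $M$ whose parents determine $V$ and a context $C$. The table of $M$ will be $\theta(V,C)$, where
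$$\theta(0,0)=0,\qquad\theta(1,0)=\tfrac23,\qquad\theta(0,1)=1,\qquad\theta(1,1)=\tfrac13 .$$

Let $W$ be the first child of $V$ in a topological order. Then no parent of $W$ is a proper descendant of $V$. Since (G2) fails, one of the following cases applies.

1. *Both $P$ and $Q$ are parents of $W$, and $W$ has a parent $Z\notin\mathrm{An}(V)$.* Make $Z$ fair, and take $M=W$ and $C=Q\wedge\neg(P\wedge Z)$.

2. *Both $P$ and $Q$ are parents of $W$, and $V$ has a second child.* Give $W$ the table $0,0,1,\tfrac12$ at $b=00,10,01,11$, and take $C=W$. A path from $V$ to $Y$ through the second child avoids $W$. Merge it with a path from $W$ to $Y$, using $\theta$.

3. *One of the two leaks, which we name $P$, is not a parent of $W$.* By (G1), $P$ is not a leak of $W$. So a child of $P$ outside $\mathrm{An}(V)$ is a proper ancestor of $W$. Hence $W$ has a parent $Z\notin\mathrm{An}(V)$ that descends from $P$. As $V\notin\mathrm{An}(Z)$, the edge $P\to V$ makes $P$ a leak of $Z$, and thus a parent of $Z$. Take $M=W$.

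   If $Q$ is also a parent of $Z$, give $Z$ the table from case 2 and take $C=Z$. Otherwise, let $Z$ equal 1 with probability 0 or $1/2$ according as $P$ is 0 or 1, and take $C=Q\wedge\neg Z$. The value of $Q$ is available to $W$. Indeed, if $Q\notin\mathrm{Pa}(W)$, the argument just given yields a parent $Z'\notin\mathrm{An}(V)$ of $W$ that is a child of $Q$. Then $Z'\neq Z$, and we let $Z'$ copy $Q$.

Consider the two worlds obtained by intervening on $P$, or on $Q$. Condition on $F_P$ and $F_Q$. This fixes the factual value of the candidate and the values $b\neq b'$ of $(P,Q)$ in the two worlds. Let $d=\Pr(F_V(b)\ne F_V(b'))$, with the other parents of $V$ at zero.

Given the parents of $M$ in both worlds, $Y$ differs with probability at least $|\theta(v,c)-\theta(v',c')|$. Equality holds when $F_M$ has constant orientation. Since $v$ and $v'$ are uniform bits, this quantity averages to $2d/3$ if $c=c'$, and to $(2-d)/3$ if $c\ne c'$. At most one of the two contexts is random. Averaging over it gives the *cost* of the pair $\{b,b'\}$:
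$$\frac{2d}{3}\ \text{ for }\{00,10\},\qquad \frac{2+d}{6}\ \text{ for pairs containing }11,\qquad \frac{2-d}{3}\ \text{ for }\{01,00\}\text{ and }\{01,10\}.$$

Call the last two pairs *negative*. Define the *defect* of a pair to be $1-d$ if it is negative, and $d$ otherwise. Each cost exceeds its minimum by at least one sixth of the defect. The pairs that occur are as follows.

| Edge between $P$ and $Q$ | Pairs for $P$ | Pairs for $Q$ | Cycle |
|---|---|---|---|
| none | $\{00,10\},\{01,11\}$ | $\{00,01\},\{10,11\}$ | $00,10,11,01$ |
| $P\to Q$ | $\{01,10\},\{01,11\}$ | $\{00,01\},\{10,11\}$ | $01,10,11$ |
| $Q\to P$ | $\{00,10\},\{01,11\}$ | $\{01,10\},\{10,11\}$ | $01,10,11$ |

Each candidate has only two pairs, so both of its defects can be made zero: take $F_V(b)=N\oplus h(b)$ for a uniform bit $N$ and a suitable function $h$. With $F_M$ of constant orientation, this minimizes the candidate's $n^0$ and $n^1$ together.

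On the other hand, each listed cycle contains exactly one negative pair, while a Boolean function changes value an even number of times around a cycle. This is the obstruction to balance in signed graphs [5]. It implies that the defects on the cycle sum to at least 1. For each $x$, each pair on the cycle occurs together with factual value $x$ of its candidate with probability $1/4$. The total excess is therefore at least $\frac14\cdot\frac16=\frac1{24}$, and $P$ and $Q$ are in conflict. □

### 3.3 Upper Bounds and Midpoints

Upper bounds are more fragile, but where they behave well we can describe every attainable table of scores. In a tree, let $X^+$ be the child of $X$, and let $O$ be the random value of the other parents of $X^+$. Define
$$\ell_X=\mathbb E\,|p_{X^+}(1,O)-p_{X^+}(0,O)|,\qquad u_X=1-\mathbb E\,|1-p_{X^+}(0,O)-p_{X^+}(1,O)| .$$
Both numbers are determined by the input distribution.

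**Theorem 2.** *Let $\mathcal G$ be a tree with a positive input distribution. Then $n^x_X=\Pr(X=x)\,\xi_X$, and the attainable vectors $(\xi_X)$ are exactly the solutions of*
$$\ell_X\,\xi_{X^+}\le\xi_X\le u_X\,\xi_{X^+}\quad\text{for all candidates }X,\qquad\text{where }\xi_Y=1.\tag{3}$$
*In particular, one compatible model attains all upper bounds on the three metrics, and one attains all midpoints.*

*If $\mathcal G$ is not a tree, then there are a positive input distribution and two candidates such that, for each metric, every compatible model puts one of the two more than $1/100$ below its upper bound.*

*Proof.* In a tree, put $t_X=\Pr(F_{X^+}(0,O)\ne F_{X^+}(1,O))$. The Fréchet bounds give $t_X\in[\ell_X,u_X]$. As for chains [3], $Y$ responds to $X$ exactly when each later variable on the path from $X$ to $Y$ responds to its predecessor. These events involve disjoint sets of mechanisms, none of them in $\mathrm{An}(X)$. Hence $n_X^x=\Pr(X=x)\xi_X$ and $\xi_X=t_X\xi_{X^+}$, which proves (3).

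Conversely, fix $V$ and $S\subseteq \mathrm{Pa}(V)$, and give $F_V$ the orientation $\eta(a)=\prod_{X\in S}(-1)^{a_X}$. Then $t_X=u_X$ for $X\in S$, and $t_X=\ell_X$ for the other parents. Mixtures of these mechanisms fill the box $\prod_{X\in\mathrm{Pa}(V)}[\ell_X,u_X]$, and they can be chosen separately for each $V$. So every solution of (3) is attained.

Taking all $t_X=u_X$ attains all upper bounds, and taking all $t_X=\ell_X$ attains all lower bounds. The set (3) is convex and the metrics are affine in $\xi$, so the midpoints are attained too.

Now suppose some $X$ has two children. Follow paths toward $Y$ through these children until they first meet, at $M$. At least one of the two segments has an interior variable; let $A$ be the last interior variable of such a segment. Make $X$ and $M$ fair, and let $Y$ copy $M$. Let $A$ equal 1 with probability 0 or $1/2$ according as its predecessor is 0 or 1. All other interior variables copy their predecessors.

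Every parent of $M$ other than $A$ is now constant or equal to $X$, and at least one equals $X$. So we can index the relevant arguments of $F_M$ by the value of $(A,X)$. Let $d(\cdot,\cdot)$ be the probability that $F_M$ differs on two arguments. Then
$$n_X^x=\tfrac14d(00,01)+\tfrac14d(00,11),\qquad n_A^1=\tfrac14d(01,11),\qquad n^0_A=\tfrac14d(01,11)+\tfrac12d(00,10).$$
For each candidate, its two values of $d$ can both equal 1. But $d(00,01)+d(00,11)+d(01,11)\le2$, since three bits cannot be pairwise different. The total shortfall is at least $1/4$ for each $x$, and Lemma 2 applies. □

The two theorems divide Markovian graphs into three classes. With their latent confounders left out, the three microservice graphs of [6] illustrate all three. Model 1 is a tree. Model 3 is gated but is not a tree, as AuthService is the gate of API. Model 2 violates (G1) at MS-A_Error.

Confounding can create further conflicts, even on a chain.

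*Example 3.* Take $Z\to A\to Y$, where $A$ and $Y$ share an exogenous parent. This quasi-Markovian pattern appears in Model 1 of [6]. Let $Z$ be fair. Let $(A,Y)$ be uniform on $\{00,11,01\}$ given $Z=0$, and uniform on $\{11,01,10\}$ given $Z=1$.

Write $m(s,t)$ for the probability that $(A,Y)$ equals $s$ under $\mathrm{do}(Z=0)$ and $t$ under $\mathrm{do}(Z=1)$. Since $Y$ cannot change unless $A$ does, we have $m(00,11)\le\frac13-m(11,11)=m(11,01)$. Moreover,
$$\mathrm{PN}(Z)=\tfrac32\,m(00,11),\qquad \mathrm{PN}(A)\le1-\tfrac32\,m(11,01).$$
So $\mathrm{PN}(Z)+\mathrm{PN}(A)\le1$ in every compatible model.

Yet the matching $00\mapsto11$, $11\mapsto01$, $01\mapsto10$ gives $\mathrm{PN}(Z)=1/2$. The matching $00\mapsto10$, $11\mapsto11$, $01\mapsto01$, with $Y_{A=0}=0$ on the units of type $11\mapsto 11$, gives $\mathrm{PN}(A)=1$. The two upper bounds are therefore not jointly attained. □

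## 4 Joint Bounds in Root Cause Analysis

We now turn from scores to the rankings that they produce.

### 4.1 Narratives That No Model Supports

Laurentino et al. [6] score a path $\pi=\langle X_r,\dots,X_1,Y\rangle$ by
$$S(\pi)=w\,\mathrm{PC}(X_r)+\sum_{j<r}\mathrm{PC}(X_j),$$
where PC is the chosen metric, and $w=2$ in their experiments. Paths grow upstream from $Y$, and a pruning rule may stop a path once it has at least two edges.

On a gated graph, Theorem 1 shows that running this procedure on lower bounds is the same as running it on the exact scores of one compatible model. On a tree, Theorem 2 gives the same guarantee for upper bounds and midpoints. Without such a guarantee, the reported narrative can be one that every compatible model rejects.

*Example 4.* Extend Example 1 with a fair variable $Z$ and an edge $Z\to Y$. Change the table of $Y$ to $\frac34(L\oplus V)+\frac14Z$. Whenever just one of $L\oplus V$ and $Z$ changes, one of the two table entries involved is 0 or 1, so their coupling is forced. By (1),
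$$\mathrm{PN}(Z)=\tfrac25,\qquad \mathrm{PN}(V)=\tfrac34,\qquad\mathrm{PN}(P)=\tfrac34d,\qquad \mathrm{PN}(L)\ge\tfrac34(1-d),$$
with equality in the last relation when $F_Y$ has constant orientation.

With lower bounds and $w=2$, the path $\langle Z,Y\rangle$ wins with score $4/5$. The path through $V$ scores $3/4$, whether it stops at $P$ or at $L$, and $\langle L,Y\rangle$ scores zero. In every compatible model, however,
$$S\langle L,P,V,Y\rangle\ge\tfrac32,\qquad S\langle P,V,Y\rangle+S\langle L,Y\rangle\ge\tfrac94 .$$
However the pruning falls, some reported path scores at least $9/8$. So $\langle Z,Y\rangle$ is first in no compatible model. □

### 4.2 Deciding Which Rankings Are Possible

A natural remedy is to report only answers that come first in some compatible model, in the spirit of Levi's E-admissibility [7]. On a tree this is cheap. For a fixed list of candidates or paths, the scores are affine in $\xi$. Linear programs over (3) then decide whether an item can come first, and whether it must.

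On general graphs the attainable scores can be far more complicated.

**Theorem 3.** *Let $f_1,\dots,f_m$ be multilinear polynomials in $s_1,\dots,s_n$, with $n\ge1$. Suppose the absolute values of the coefficients of each sum to at most 1. Then there are a Markovian graph of in-degree at most two, whose parentless variables are $X_1,\dots,X_m$, and an input distribution, not necessarily positive, for which the attainable vectors $(\mathrm{PN}(X_j))_{j\le m}$ form the set*
$$\Big\{\Big(\tfrac{1-f_j(s)}2\Big)_{j\le m}:s\in[-1,1]^n\Big\}.$$
*For rational coefficients, the graph and tables can be built in polynomial time from the lists of monomials.*

*Proof.* Adding two cancelling terms if necessary, write
$$f_j(s)=\sum_{k=1}^{k_j}\lambda_{jk}(-1)^{e_{jk}}\prod_{i\in I_{jk}}s_i,\qquad \lambda_{jk}>0,\quad\sum_k\lambda_{jk}=1,\quad e_{jk}\in\{0,1\}.$$

Make $X_j$ fair, and attach a chain $X_j=B_{j1}\to\dots\to B_{jk_j}$. Let $B_{j,k+1}$ be 0 when $B_{jk}=0$. Otherwise let it be 1 with probability $\sum_{h>k}\lambda_{jh}\big/\sum_{h\ge k}\lambda_{jh}$. These tables determine the laws of the chain mechanisms. Under $\mathrm{do}(X_j=1)$, the last 1 in the chain is at a random position $J_j$, with $\Pr(J_j=k)=\lambda_{jk}$. Setting $B_{j,k_j+1}=0$, we have
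$$E_{jk}:=B_{jk}\oplus B_{j,k+1}=X_j\,[\![J_j=k]\!].$$

Use deterministic variables with at most two parents to compute the parities
$$A_0=\bigoplus_{j,k:\ e_{jk}=1}E_{jk},\qquad A_i=\bigoplus_{j,k:\ i\in I_{jk}}E_{jk}\quad(1\le i\le n).$$
Each of these circuits reads all the $B_{jk}$ and ignores those it does not need. Let $V_i$ be fair with sole parent $A_i$, and compute $Y=A_0\oplus V_1\oplus\dots\oplus V_n$ with further deterministic variables.

The bits $T_i=F_{V_i}(0)\oplus F_{V_i}(1)$ are independent, and the numbers $s_i=\mathbb E(-1)^{T_i}$ range freely over $[-1,1]$. Given $J_j=k$, changing $X_j$ changes $Y$ by $e_{jk}\oplus\bigoplus_{i\in I_{jk}}T_i$. Hence $\xi_{X_j}=(1-f_j(s))/2$.

The variable $X_j$ has no parents, and $Y$ is uniform under both interventions on it. So (1) gives $\mathrm{PN}(X_j)=\xi_{X_j}$. These interventions reach only parent configurations of positive probability, so the input distribution determines every table entry that was used. □

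Up to scaling and translation, no other shapes occur, even in quasi-Markovian models. There, for a positive input distribution, the compatible models form a product of polytopes, and each PN is affine in each factor [6,11]. Every polytope is a multilinear image of a cube, so the attainable PN vectors also form such an image.

**Corollary 1.** *For every $m\ge 3$, there is an instance with $m+1$ parentless candidates in which lower bounds and midpoints of PN both rank the same one first among them, although it is among their last three in every compatible model.*

*Proof.* Put $t_i=(1+s_i)/2$ for $i<m$, and $t_m=1$. Take $f_j=t_j\prod_{i<j}(1-t_i)$ for $j\le m$, and $f_{m+1}=2/5$. These polynomials satisfy the hypothesis of Theorem 3, and $(f_1,\dots,f_m)$ ranges over the probability simplex.

The first $m$ candidates have PN interval $[0,1/2]$, while $\mathrm{PN}(X_{m+1})=3/10$. So both rules put $X_{m+1}$ first. But $\mathrm{PN}(X_j)\le3/10$ requires $f_j\ge2/5$, which can hold for at most two indices $j\le m$. □

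Recall that ∃ℝ is the class of problems reducible to the solvability of polynomial systems over the reals; it contains NP. Abrahamsen et al. [1] proved that it is ∃ℝ-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

**Corollary 2.** *Given a Markovian graph and rational tables, it is ∃ℝ-hard to decide whether a given parentless candidate has the largest PN among the parentless candidates, ties allowed, in some compatible model. This holds on instances where each of their PN intervals is found by evaluating a polynomial at no more than eight points.*

*Proof.* Take a system as above, and replace any equation $xx=1$ by $x=1$. Substitute $x_i=(5+3s_i)/4$, so that $s_i\in[-1,1]$. Each equation becomes $h(s)=0$, where $h$ is multilinear in at most three variables and its coefficients have absolute sum at most 6.

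Apply Theorem 3 to $f_1=0$ and all the polynomials $\pm h/6$. Then $\mathrm{PN}(X_1)=1/2$, and this is the largest score exactly when every $h$ vanishes. Each individual score is multilinear in at most three variables, so its extremes occur among at most eight corners. □

For instance, apply the reduction to the equations $xy=1$ and $y+y=x$. The tables are rational, but $X_1$ ranks first only in models with $x=\sqrt2$. Enumerating the vertices of the feasible polytopes finds every individual bound and misses all of these models.

## 5 Conclusion

We have determined when separately tight bounds on probabilities of causation describe a single binary Markovian model. Lower bounds always do so exactly on gated graphs, and upper bounds exactly on trees. Both conditions can be checked from the graph before any data are collected. On trees, the attainable scores form an explicit polytope. On general graphs, a ranking by separate bounds may hold in no compatible model, and deciding who can rank first is ∃ℝ-hard.

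We have not classified graphs with latent confounders, and Example 3 shows that the criterion for upper bounds must change there. The exact class of graphs on which midpoints are jointly attained also remains open. Finally, our counterexamples for lower bounds use non-monotone tables, and we make no claim about how often such conflicts arise in operational data.
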